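# THE ADMISSIBLE GAINS FOR RECURSIVE PATTERN CLASSIFICATION FROM MISCLASSIFIED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Kashyap's recursion for learning a linear decision function from labels that are reversed independently with a known probability other than 0, 1/2 or 1. The features are bounded, no hyperplane through the origin has positive probability, and exactly one direction separates the classes. For arbitrary positive gains $\rho(i)$ put $q(i)=\rho^2(i)/\sum_{j\le i}\rho^2(j)$. The error tends to zero in the mean from every starting point if and only if $\sum\rho(i)=\infty$ and $q(i)\to0$. Under a regularity condition at the class boundary, the problem has an explicit index $\delta$. If $\delta\ne2$, the error tends to zero with probability one from every starting point if and only if $\sum\rho(i)=\infty$ and $\sum q(i)^{\max(1,\delta/2)}<\infty$. For $\delta=2$ we find the exact test for regular gains. Finally, no gain sequence makes the mean errors square summable.

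## I. Introduction

Kashyap [1] proposed a correction of the perceptron rule for training samples whose labels may be wrong. He stated its convergence in the mean under the conditions of Robbins and Monro [2],

$$\sum_i\rho(i)=\infty,\qquad \sum_i\rho^2(i)<\infty, \tag{1.1}$$

and remarked that a constant gain would not give a meaningful result. We ask how far (1.1) can be weakened, and whether another choice of gains can make the algorithm fast.

Later work on this kind of algorithm has mainly concerned a fixed number of samples and classes separated by a gap, as in Bylander [3]. Diakonikolas et al. [4] use the same correction term, with a projection, and bound the error of the best iterate.

In general stochastic approximation, square summability is known to be stronger than needed. Lauand and Meyn [5] allow $\rho(i)=i^{-t}$ for $0<t<1$. Nguyen et al. [6] allow nonincreasing gains with $\sum\rho^p(i)<\infty$ when the noise has $p$ moments, and construct noise for which this exponent is sharp. These theorems concern Lipschitz equations with a bounded set of solutions. Here the correction term is discontinuous, and the solutions form a ray ending at the useless vector 0.

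We obtain conditions that are necessary and sufficient for each individual problem. Except at the single value $\delta=2$, the gains may increase, decrease or oscillate in any manner. For $\delta<2$, condition (1.1) is exactly right for convergence with probability one. For $\delta>2$, the gains may grow faster than every power of $i$, up to a limit that we determine.

Several ideas are borrowed. Li, Wang and Arora [7] describe the diffusion of a stochastic gradient algorithm along its set of minimizers, for a vanishing step and a bounded interval of rescaled time. They use a function left invariant by the mean flow, and our Lemma 2 constructs approximate invariants of this kind. Powers and logarithms as Lyapunov functions come from Lamperti [8]. Our series are analogues of the tests of Dvoretzky and Erdős [9] and Spitzer [10] for the escape of Brownian motion, and (4.16) is the usual energy bound of potential theory. The main new step is Lemma 4, an estimate of the correct order for the probability that the weight vector is small, valid for arbitrary gains.

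## II. Statement of the Problem

A pattern $x$ has a feature vector $\varphi=\varphi(x)\in\mathbb R^n$, $n\ge2$, and a true class

$$y=\operatorname{sgn}\theta^T\varphi,\qquad\|\theta\|=1. \tag{2.1}$$

We observe $z=y\eta$, where $\eta=\pm1$ has known mean $\hat\eta$. The error of a weight vector $\alpha$ and the expectation of its misclassified patterns are

$$e(\alpha)=P(y\,\alpha^T\varphi\le0),\qquad h(\alpha)=E[(y-\operatorname{sgn}\alpha^T\varphi)\varphi], \tag{2.2}$$

with $\operatorname{sgn}0=0$.

We call a gain sequence *admissible in the mean* if $Ee(\alpha(i))\to0$ for every initial vector $\alpha(1)$. This is the mode of convergence in [1]. We call it *admissible with probability one* if $e(\alpha(i))\to0$ almost surely for every $\alpha(1)$. The problem is to identify both classes of sequences.

## III. Algorithm

The recursion of [1] is

$$\alpha(i+1)=\alpha(i)+\rho(i)\left[\frac{z(i)}{\hat\eta}-\operatorname{sgn}\big(\alpha^T(i)\varphi(i)\big)\right]\varphi(i), \tag{3.1}$$

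where the $\rho(i)$ are any positive numbers fixed in advance. Define

$$\tau(i)=\sum_{j\le i}\rho^2(j),\qquad q(i)=\rho^2(i)/\tau(i).$$

By the Abel–Dini theorem, $\sum q(i)<\infty$ if and only if $\tau(i)$ is bounded. We use the following assumptions.

**(A1)** The patterns are identically distributed, as are the noise variables, and all are independent. Also $0<|\hat\eta|<1$.

**(A2)** $\varphi$ is bounded, $P(v^T\varphi=0)=0$ for all $v\ne0$, and $e(\alpha)>0$ unless $\alpha$ is a positive multiple of $\theta$.

**(A3)** For $\omega\perp\theta$ put $A=\theta^Th(\theta+\omega)$ and $B=-\omega^Th(\theta+\omega)$. There are $\lambda,\beta\in(0,1)$ and $c,C>0$ such that, for all small $\omega\ne0$,

$$e(\theta+\omega)\le C\|\omega\|^\beta,\qquad B\ge c\|\omega\|^{1/\beta},\qquad |A/B-\lambda|\le C\|\omega\|^\beta .$$

Under (A3), the *index* of the problem is

$$\delta=1+\lambda\,\frac{E\|\varphi\|^2-E(\theta^T\varphi)^2}{E(\theta^T\varphi)^2}. \tag{3.2}$$

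It does not depend on the noise level.

Assumption (A3) holds with $\lambda=1/2$ in two standard cases.

First, suppose $\varphi$ has a compactly supported Lipschitz density $f$ that does not vanish identically on $\theta^\perp$. The misclassified points are $w+t\theta$ with $w\perp\theta$ and $t$ between 0 and $-\omega^Tw$. Hence $A=I+O(\|\omega\|^3)$ and $B=2I+O(\|\omega\|^3)$, where $I=\int_{\theta^\perp}(\omega^Tw)^2f(w)\,dw\ge c\|\omega\|^2$.

Second, suppose $\varphi$ is bounded, nonzero and spherically symmetric. Then $h(\alpha)=c(\theta-\alpha/\|\alpha\|)$. At angle $\vartheta$ from $\theta$ we have $A=c(1-\cos\vartheta)$ and $B=c\tan\vartheta\sin\vartheta$. In this case $\delta=(n+1)/2$.

**Proposition 1.** Under (A1) and (A2), the gains are admissible in the mean if and only if $\sum\rho(i)=\infty$ and $q(i)\to0$.

**Proposition 2.** Assume (A1)–(A3). If $\delta=2$, assume also that $q(i)$ is eventually nonincreasing and $q(i+1)/q(i)=1+O(1/i)$. The gains are admissible with probability one if and only if $\sum\rho(i)=\infty$ and the appropriate one of the following series converges:

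$$\sum_i q(i)\quad(\delta<2),\qquad \sum_i\frac{q(i)}{1+\log(1/q(i))}\quad(\delta=2),\qquad \sum_i q(i)^{\delta/2}\quad(\delta>2). \tag{3.3}$$

If that series diverges, then $\limsup e(\alpha(i))\ge c_*$ almost surely for every $\alpha(1)$. The constant $c_*>0$ does not depend on the gains.

**Proposition 3.** Under (A1) and (A2), every gain sequence and every $\alpha(1)$ satisfy

$$\sum_i\big[Ee(\alpha(i))\big]^2=\infty .$$

## IV. Proof of the Propositions

We write $\rho_i,\tau_i,q_i$ for $\rho(i),\tau(i),q(i)$, and $\mathcal F_i$ for the past before sample $i$. A prime denotes the value after one step. The letters $c,C$ denote positive constants that may change from line to line.

Put $u=y\varphi$ and $\xi=\eta/\hat\eta-1$. Then $\theta^Tu>0$ and $E\xi=0$, and (3.1) reads

$$\alpha'=\alpha+\rho\Delta,\qquad \Delta=[\xi+1-\operatorname{sgn}\alpha^Tu]\,u,\qquad E\Delta=h(\alpha). \tag{4.1}$$

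Decompose $\alpha=a\theta+w$ with $w\perp\theta$. Put $R=\|\alpha\|$, $r=\rho/R$ and $\Gamma(\epsilon)=\{\|w\|<\epsilon a\}$.

Away from 0, the functions $e$ and $h$ are continuous and homogeneous of degree zero. Also $\alpha^Th\le0$ and $\theta^Th\ge0$. By (A2) and compactness, $e$ and $\theta^Th$ are bounded below by positive constants outside each $\Gamma(\epsilon)$. Thus $e(\alpha(i))\to0$ means that $\alpha(i)$ eventually stays in each $\Gamma(\epsilon)$.

For $t\ge0$ we have $(\alpha-t\theta)^Th\le0$, so

$$E\|\alpha'-t\theta\|^2\le\|\alpha-t\theta\|^2+C\rho^2. \tag{4.2}$$

In particular, $ER_j^2\le R_1^2+C\tau_{j-1}$. Let $Y_j=\sum_{i<j}\rho_i\xi_i\theta^Tu_i$ and $\sigma^2=E(\xi\theta^Tu)^2>0$. For $i\le j$,

$$a_j-a_i\ge Y_j-Y_i,\qquad \sum_{i<j}\rho_iE\,\theta^Th(\alpha(i))=Ea_j-a_1\le C(R_1+\sqrt{\tau_j}). \tag{4.3}$$

For a fixed unit vector $v$, any nonempty sum $Y$ of terms $\rho_i\xi_iv^Tu_i$ with finite variance has $EY^4\le C(EY^2)^2$. Hölder's inequality gives

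$$E|Y|\ge c(EY^2)^{1/2},\qquad P(Y>0)\ge c. \tag{4.4}$$

**Lemma 1.** For each $K$ there is $c>0$ such that, if $R\le K\rho$, then $\max(e(\alpha),e(\alpha'))\ge c$ with probability at least $c$.

*Proof.* The bracket in (4.1) has modulus at least $|\hat\eta|^{-1}-1>0$, and $u$ is almost surely not parallel to $\theta$. So $\|w'-w\|\ge c\rho$ with probability at least $c$. Both $R$ and $R'$ are $O(\rho)$, so on this event one of $\alpha,\alpha'$ lies outside a fixed cone $\Gamma(\epsilon)$. ∎

### Proof of Proposition 1

*Necessity.* If $\sum\rho_i<\infty$, a start at $-t\theta$ with $t$ large keeps $a_i<0$ forever. If $q_i\ge c$ along a subsequence, then along it $R_i\le C\rho_i$ with probability at least 1/2, and Lemma 1 applies.

*Sufficiency when $\tau_i$ is bounded.* We prove convergence with probability one. By (4.2) with $t=0,1$ and the supermartingale convergence theorem, $R_i$ and $a_i$ converge. By (4.3) and $\sum\rho_i=\infty$, every $\Gamma(\epsilon)$ is visited infinitely often. Hence $w_i\to0$, $a_i\to a_\infty\ge0$, and $a_i>0$ infinitely often.

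Whenever $a_i>0$, (4.3) and (4.4) give $P(a_\infty>0\mid\mathcal F_i)\ge c$. By Lévy's zero-one law, $a_\infty>0$ almost surely. Therefore $e(\alpha(i))\to0$.

*Sufficiency when $\tau_i\to\infty$.* Now $\max_{i\le j}\rho_i^2=o(\tau_j)$. Let $d_j$ be the distance from $\alpha(j)$ to the ray through $\theta$, and fix $0<x<1$.

The gains with $i<j$ and $\tau_i\ge(1-x)\tau_j$ have squares summing to at least $x\tau_j/2$ for large $j$. So their sum, divided by $\sqrt{\tau_j}$, tends to infinity. By (4.3), one of these times, $k=k(j)$, has $E\theta^Th(\alpha(k))\to0$. Hence $d_k/\sqrt{\tau_j}\to0$ in probability.

By (4.2), $E(d_j^2\mid\mathcal F_k)\le d_k^2+C(x+o(1))\tau_j$. Since $x$ is arbitrary, $d_j/\sqrt{\tau_j}\to0$ in probability.

Next fix $L$ and choose times $k_l$ with $\tau_{k_l}/\tau_j\to1-l/L$ for $1\le l<L$. By (4.3),

$$a_j\ge\max_l\,(Y_j-Y_{k_l}-d_{k_l}).$$

By Lindeberg's theorem, the right side divided by $\sqrt{\tau_j}$ converges in law to $\sigma\max_lW(l/L)$, where $W$ is Brownian motion. As $L\to\infty$ this tends to $\sigma\max_{[0,1]}W$, which is almost surely positive. Thus, for every $\epsilon$,

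$$\lim_{c_0\downarrow0}\ \liminf_{k\to\infty}P\big(\alpha(k)\in\Gamma(\epsilon),\ R_k^2\ge c_0\tau_k\big)=1. \tag{4.5}$$

This proves the proposition. ∎

### Proof of Proposition 3

Put $\epsilon_i=Ee(\alpha(i))$ and suppose $\sum\epsilon_i^2<\infty$. Take a unit vector $v\perp\theta$. For $j>k$ write

$$v^T\alpha(j)=v^T\alpha(k)+Y+Z,\qquad Y=\sum_{k\le i<j}\rho_i\xi_iv^Tu_i,\qquad s=\sum_{k\le i<j}\rho_i^2 .$$

Only misclassified patterns contribute to $Z$, so

$$E|Z|\le C\sum_{k\le i<j}\rho_i\epsilon_i\le C\sqrt s\,\Big(\sum_{i\ge k}\epsilon_i^2\Big)^{1/2}.$$

The sum $Y$ is centered and independent of $\alpha(k)$. For any number $x$ we have $E|x+Y|\ge\max(|x|,E|Y|-|x|)\ge E|Y|/2$. By (4.4), a sufficiently large fixed $k$ therefore gives $E|v^T\alpha(j)|\ge c\sqrt s$ for all $j>k$.

On the other hand, $ER_j^2=O(s)$ as $j\to\infty$, and $\|w_j\|/R_j\to0$ in probability because $\epsilon_j\to0$. The Schwarz inequality gives $E|v^T\alpha(j)|=o(\sqrt s)$, a contradiction. ∎

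### Three lemmas for Proposition 2

For a function $V$ of $\alpha$, define

$$m=\frac{E(V'-V)}{\rho^2},\qquad v=\frac{E(V'-V)^2}{4\rho^2V}.$$

**Lemma 2.** There are constants $b,\epsilon_0,r_0\in(0,1/2)$ and functions $V_+,V_-$, each between $cR^2$ and $CR^2$, with the following property. If $\alpha\in\Gamma(\epsilon_0)$, $r\le r_0$ and $V=V_\pm$, then $|V'-V|\le CrV\le V/2$ and $v\le C$. Moreover, either

(i) $\pm(m-\delta)\ge-r^b$ and $|v-1|\le r^b$, or

(ii) $\pm m\ge r^{-b}$.

*Proof.* Put $\gamma=\beta/2$ and $\omega=w/a$. On $\Gamma(1/2)$ let

$$\sigma^2V_\pm=a^2+\lambda\|w\|^2\mp a^{-\gamma}\|w\|^{2+\gamma},$$

and elsewhere let $V_\pm=R^2$. The Hessian of the last term is $O(\|\omega\|^\gamma)$. Also $E\Delta\Delta^T=E\xi^2\,Euu^T+O(e(\alpha))$. Taylor's formula and (A3) give the bound on $|V'-V|$, together with

$$m=\rho^{-1}\nabla V^Th+\delta+O(\|\omega\|^\gamma+r^\gamma),\qquad v=1+O(\|\omega\|^\gamma+r).$$

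Since $\theta^Th=A$ and $w^Th=-aB$,

$$\sigma^2\nabla V_\pm^Th=2a(A-\lambda B)\pm a\|\omega\|^\gamma\big[(2+\gamma)B+\gamma\|\omega\|^2A\big].$$

By (A3), the second term dominates when $\epsilon_0$ is small. Hence $\pm\rho^{-1}\nabla V_\pm^Th\ge c\|\omega\|^{\gamma+1/\beta}/r$.

Let $\mu=1/(2\gamma+2/\beta)$ and $b=\mu\gamma/2$, and take $r_0$ small. If $\|\omega\|\ge r^\mu$, then $\pm m\ge cr^{-1/2}-C$, which gives (ii). Otherwise the error terms are $O(r^{2b})$, which gives (i). ∎

In the setting of Lemma 2, a smooth function $f$ satisfies

$$Ef(V')-f(V)=\rho^2\Big[mf_x(V)+2vVf_{xx}(V)+O\big(rV^2\sup_{[V/2,2V]}|f_{xxx}|\big)\Big]. \tag{4.6}$$

**Lemma 3.** Fix $\epsilon\le\epsilon_0/2$ and an integer $\nu\ge2$. For $a>0$ put $\Omega=(\|w\|/a-\epsilon)_+^{2\nu}$. If $\alpha\in\Gamma(2\epsilon)$ and $r$ is small enough, then $E\Omega'\le\Omega+Cr^{2\nu}$. The constants depend on $\epsilon$ and $\nu$.

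*Proof.* Put $D=\|w\|/a$ and $x=(D-\epsilon)_+$. Then $|D'-D|\le Cr$. When $\epsilon\le D\le2\epsilon$, we have $\theta^Th\ge c$ and $w^Th=\alpha^Th-a\theta^Th<0$. Hence $E(D'-D)\le-cr$ for small $r$. Therefore

$$E\Omega'-\Omega\le-crx^{2\nu-1}+Cr^2(x+r)^{2\nu-2}.$$

The right side is negative if $x/r$ is large, and is $O(r^{2\nu})$ otherwise. ∎

From now on we condition on the state at a time $k$. For $\epsilon\le\epsilon_0/2$ and a small $r_1\le r_0$, define

$$N=\min\{i\ge k:\ \alpha(i)\notin\Gamma(2\epsilon)\ \text{ or }\ r_i>r_1\}. \tag{4.7}$$

For the next lemma suppose $p=\delta/2>1$. Put $s(i,j)=\rho_i^2+\dots+\rho_j^2$ and $M=2/(p-1)$. An irregular sequence of gains is controlled by its envelope

$$\ell_j=\max_{i\le j}\ \rho_i^2\big(\rho_i^2/s(i,j)\big)^M .$$

We have $\rho_j^2\le\ell_j\le\max_{i\le j}\rho_i^2$ and $\ell_{j+1}\le\max(\ell_j,\rho_{j+1}^2)$.

Comparison with an integral gives $\sum_{j\ge i}\rho_j^2(\rho_i^2/s(i,j))^2\le2\rho_i^2$. Replacing the maximum in $\ell_j^{p-1}$ by a sum, we obtain

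$$\sum_{j\le K}\rho_j^2\,\ell_j^{p-1}\tau_j^{-p}\le2\sum_{j\le K}q_j^p\qquad\text{for every }K. \tag{4.8}$$

Finally, let $H(x,s)=s^{-p}\exp(-x/2s)$.

**Lemma 4.** Let $j\ge k$ and $\ell\ge\ell_j$. Put $S_i=\ell+\tau_{j-1}-\tau_{i-1}$ for $k\le i\le j$, and $T=R_k^2+S_k$. For all sufficiently small $r_1$,

$$P(N\ge j,\ R_j^2\le\ell)\le C_1(\ell/T)^p, \tag{4.9}$$

$$\pm\big[EH(V_{N\wedge j},S_{N\wedge j})-H(V_k,S_k)\big]\le Cr_1^{b/2}T^{-p}\qquad(V=V_\pm). \tag{4.10}$$

The constants do not depend on $r_1,j,k,\ell$, the state at time $k$, or the gains.

*Proof.* We first estimate one step. The function $H$ extends smoothly to the closed quadrant without the origin, and its derivatives of order $t$ are $O((x+s)^{-p-t})$. It satisfies $H_s=\delta H_x+2xH_{xx}$. By (4.6),

$$EH(V',s)-H(V,s+\rho^2)=\frac{\rho^2H(V,s)}{2s}\Big[\delta-m+(v-1)\frac Vs\Big]+O\big(\rho^2r(V+s)^{-p-1}\big).$$

In case (i) of Lemma 2, the bracket multiplied by $\pm1$ is at most $r^b(1+V/s)$. In case (ii) it is at most $C(1+V/s)-r^{-b}\le Cr^b(1+V/s)^2$. Also $(1+x/s)^2H/s\le C(x+s)^{-p-1}$. Summing over the steps, the left side of (4.10) is at most $C\mathcal E$, where

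$$\mathcal E=\sum_{i=k}^{j-1}\rho_i^2\,E\big[r_i^b(R_i^2+S_i)^{-p-1};\ N>i\big].$$

Next we show that, with $\kappa=1/(M+1)$,

$$\ell_i/S_i\le2^M(\ell/S_i)^\kappa\qquad(k\le i<j). \tag{4.11}$$

Let $t\le i$ attain the maximum defining $\ell_i$. Since $\ell\ge\rho_j^2$, we have $s(t,j)\le s(t,i)+S_i$. If $S_i\le s(t,i)$, then $\ell\ge\ell_j\ge2^{-M}\ell_i$. Otherwise

$$\ell\ge\rho_t^{2(M+1)}(2S_i)^{-M}\ge\ell_i^{M+1}(2S_i)^{-M}.$$

Both cases give (4.11), because $\ell\le S_i$.

We now use induction on $j$. Suppose (4.9) holds at all times in $[k,j)$. The terms of $\mathcal E$ with $S_i\ge T/2$ total at most $Cr_1^bT^{-p}$.

Consider a term with $S_i<T/2$, and put $X=\max(R_i^2,\ell_i)$. Since $R_k^2+\tau_{i-1}-\tau_{k-1}=T-S_i>T/2$, the induction hypothesis gives

$$P(N>i,\ X\le x)\le C_1(2x/T)^p\qquad\text{for all }x>0 .$$

On $\{N>i\}$ we have $r_i^b\le r_1^{b/2}(\ell_i/X)^{b/4}$. By (4.11), $R_i^2+S_i\ge c(X+S_i)$. So the expectation in this term is at most

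$$CC_1r_1^{b/2}T^{-p}\ell_i^{b/4}\int_0^\infty\frac{x^{p-1-b/4}\,dx}{(x+S_i)^{p+1}}\le CC_1r_1^{b/2}T^{-p}\,\frac{(\ell/S_i)^{\kappa b/4}}{S_i}.$$

Since $\rho_i^2=S_i-S_{i+1}$, the sum of $\rho_i^2(\ell/S_i)^{\kappa b/4}/S_i$ is at most $4/(\kappa b)$. Hence

$$\mathcal E\le C(1+C_1)\,r_1^{b/2}\,T^{-p}. \tag{4.12}$$

Take $V=V_+$. We have $H(V_k,S_k)\le CT^{-p}$, and $H(V_j,\ell)\ge c\ell^{-p}$ when $R_j^2\le\ell$. The probability in (4.9) is therefore at most $C[1+(1+C_1)r_1^{b/2}](\ell/T)^p$. Choosing $C_1$ large and then $r_1$ small closes the induction. Then (4.12) proves (4.10). ∎

### Proof of Proposition 2: sufficiency

Bounded $\tau_i$ was treated in the proof of Proposition 1, and this covers $\delta<2$. Let $\tau_i\to\infty$. Convergence of the series then implies $q_i\to0$.

Fix $\epsilon\le\epsilon_0/2$ and $c_0\in(0,1)$, and suppose

$$\alpha(k)\in\Gamma(\epsilon),\qquad R_k^2\ge c_0\tau_k. \tag{4.13}$$

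By (4.5), it suffices to show that the probability of ever leaving $\Gamma(2\epsilon)$ tends to zero as $k\to\infty$, uniformly over these states. Here constants may depend on $\epsilon$ and $c_0$. We take $V=V_+$.

*Case $\delta>2$.* Fix an integer $\nu>p$ and a small $r_1$. Let $N'\le N$ be the first $i\ge k$ with $\alpha(i)\notin\Gamma(2\epsilon)$ or $\ell_i>r_1^2R_i^2$. Put

$$\Psi_i=(1+V_i/\ell_i)^{-\nu},\qquad \chi_i=\Psi_i\,\rho_i^2/\ell_i .$$

For $i<N'$ we have $m\ge0$, so (4.6) gives

$$E\big[(1+V_{i+1}/\ell_i)^{-\nu}\mid\mathcal F_i\big]\le\Psi_i+C\chi_i .$$

If $\ell_{i+1}>\ell_i$, then $\ell_{i+1}=\rho_{i+1}^2$ and $\Psi_{i+1}=\chi_{i+1}$. Thus in all cases $\Psi_{i+1}\le(1+V_{i+1}/\ell_i)^{-\nu}+\chi_{i+1}$.

Also $r_i^{2\nu}\le C\chi_i$ for $i<N'$, and $\Omega+\Psi\ge c$ at time $N'$. Lemma 3 and optional stopping give

$$cP(N'<\infty)\le\Psi_k+C\sum_{i\ge k}E[\chi_i;\ N\ge i].$$

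Apply (4.9) at the levels $2^t\ell_i$, $t\ge0$, where $T\ge c_0\tau_i$. Since $\nu>p$, this gives $E[\Psi_i;N\ge i]\le C(\ell_i/\tau_i)^p$. The sum above is thus bounded by a constant times a tail of the convergent series (4.8). Also $\Psi_k\to0$, since $\ell_k/\tau_k\to0$. Hence $P(N'<\infty)\to0$.

*Case $\delta=2$.* Put $g_i=1+\log(1/q_i)$ and $\psi_i=\log(1+\tau_{i-1}/V_i)$. The function $f(x)=\log(1+\tau/x)$ satisfies

$$0\le xf_{xx}\le-2f_x\le2/x,\qquad 2f_x+2xf_{xx}=2\tau/(x+\tau)^2 .$$

Increasing $\tau$ by $\rho^2$ adds $(1+O(r))\rho^2/(V+\tau)$ to $f(V')$. In either case of Lemma 2, (4.6) therefore gives

$$\begin{aligned}E(\psi_{i+1}-\psi_i\mid\mathcal F_i)&\le3\rho_i^2/\tau_{i-1}+Cr_i^{2+b}&&(V=V_+),\\ E(\psi_{i+1}-\psi_i\mid\mathcal F_i)&\ge\rho_i^2/(V_i+\tau_{i-1})-Cr_i^{2+b}&&(V=V_-).\end{aligned} \tag{4.14}$$

Choose $\zeta\in(0,1/4)$ with $(1-\zeta)(1+b/2)\ge1$. Let $N'$ be the first $i\ge k$ with $\alpha(i)\notin\Gamma(2\epsilon)$ or $R_i^2<q_i^\zeta\tau_i$. Before $N'$ we have $r_i^2\le q_i^{1-\zeta}$. Thus $r_i^{2+b}\le q_i$ and $r_i^4\le Cq_i/g_i$.

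Take $\nu=2$ and $k$ large. Since $g_i$ is nondecreasing, the process $\Omega_i+\psi_i/g_i$ has conditional mean increment at most $Cq_i/g_i$ before $N'$. It starts below $C/g_k$ and is at least $c$ at time $N'$. Consequently

$$P(N'<\infty)\le C\Big(1/g_k+\sum_{i\ge k}q_i/g_i\Big)\longrightarrow0 .$$

### Proof of Proposition 2: necessity

The condition $\sum\rho_i=\infty$ is necessary by Proposition 1. Suppose the series in (3.3) diverges, so that $\tau_i\to\infty$. Take $\epsilon=\epsilon_0/2$ and $V=V_-$. We shall find $r_1$, independent of the gains, such that

$$P(N<\infty\mid\mathcal F_k)\ge c\qquad\text{for all large }k\text{ and all states}. \tag{4.15}$$

This is enough. By Lévy's zero-one law, (4.15) implies that almost surely there are infinitely many $i$ with $\alpha(i)\notin\Gamma(2\epsilon)$ or $R_i<\rho_i/r_1$. Lemma 1 and the conditional Borel–Cantelli lemma then give $\limsup e(\alpha(i))\ge c_*$.

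*Case $\delta<2$.* Fix $0<t<1-\delta/2$. For small $r_1$, (4.6) shows that before $N$ the mean increment of $V^t$ is

$$t\rho^2V^{t-1}[m-2(1-t)v+O(r)]\le-c\rho^2V^{t-1}.$$

The stopped process is a nonnegative supermartingale. Almost surely on $\{N=\infty\}$, therefore, $V_i$ is bounded and $\sum\rho_i^2V_i^{t-1}<\infty$. This is impossible when $\tau_i\to\infty$, so $P(N=\infty)=0$.

*Case $\delta>2$.* We first select the times at which a failure will be detected. Take $K$ so large that $G=\sum_{j\le K}q_j^p\ge1$, and put

$$U_i=\sum_{j=i}^K\big(\rho_j^2/s(i,j)\big)^p .$$

We claim that

$$\sum_{i\le K}q_i^pU_i\le CG^2. \tag{4.16}$$

The pairs $i\le j$ with $s(i,j)\ge\tau_j/2$ contribute at most $2^pG^2$. For the remaining pairs, $\tau_i\ge\tau_j/2$. Among these, the pairs with $\rho_j\le\rho_i$ contribute, for fixed $i$, at most

$$q_i^p\rho_i^{2p-2}\sum_{j\ge i}\rho_j^2s(i,j)^{-p}\le Cq_i^p .$$

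The pairs with $\rho_j>\rho_i$ contribute at most $Cq_j^p$ for fixed $j$, by the same calculation with the sum taken over $i$. This proves (4.16).

By (4.8), (4.16) and Markov's inequality, there is $\Lambda$, depending only on $p$, such that the set

$$J=\{j\le K:\ \ell_j\le\Lambda\rho_j^2,\ U_j\le\Lambda G\}$$

satisfies $\sum_{j\in J}q_j^p\ge G/2$.

Apply Lemma 4 with $j\in J$ and $\ell=\ell_j$. There is $j_0$, depending on $k$ and $\alpha(k)$ but not on $K$, such that $T\ge\tau_j/2$ and $H(V_k,S_k)\ge\frac12(2\tau_j)^{-p}$ for $j\ge j_0$. For small $r_1$, (4.10) gives

$$EH(V_{N\wedge j},S_{N\wedge j})\ge\tfrac14(2\tau_j)^{-p}.$$

On $\{N>j\}$ we have $R_j^2\ge\ell_j/(\Lambda r_1^2)$. By (4.9), this event contributes at most

$$C\tau_j^{-p}\sum_{t:\ 2^t\ge1/(\Lambda r_1^2)}2^{tp}\exp(-c2^t),$$

which is less than $\frac18(2\tau_j)^{-p}$ for small $r_1$. On $\{N\le j\}$ we have $H(V_N,S_N)\le s(N,j)^{-p}$. Hence

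$$E\big[(\rho_j^2/s(N,j))^p;\ N\le j\big]\ge c\,q_j^p\qquad(j\in J,\ j\ge j_0).$$

Sum this over $j$. If $j'$ is the first element of $J$ with $j'\ge N$, the sum inside the expectation is at most $U_{j'}\le\Lambda G$. Thus

$$\Lambda G\,P(N\le K)\ge c\,(G/2-j_0).$$

Letting $K\to\infty$, so that $G\to\infty$, proves (4.15).

*Case $\delta=2$.* Put $t=b/4$ and $Z_i=\psi_i+(\rho_i^2/V_i)^t$. With $\rho_i$ held fixed, (4.6) shows that before $N$ the second term has mean increment

$$t(\rho_i^2/V_i)^{1+t}[-m+2(1+t)v+O(r_i)]\ge cr_i^{2+2t}.$$

For small $r_1$, half of this absorbs the error in (4.14). This fixes $r_1$. Subsequent constants may depend on the gains, on $k$ and on $\alpha(k)$.

For large $k$ our hypothesis gives $1-C/i\le\rho_{i+1}^2/\rho_i^2\le C$. Replacing $\rho_i$ by $\rho_{i+1}$ therefore costs at most $Cr_i^{2t}/i$. By Young's inequality, this is at most $\frac c2r_i^{2+2t}+Ci^{-1-t}$. So for $i<N$,

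$$E(Z_{i+1}-Z_i\mid\mathcal F_i)\ge\rho_i^2/(V_i+\tau_{i-1})-Ci^{-1-t}.$$

Suppose $\pi=P(N=\infty)>0$. The Schwarz inequality and $EV_i\le C\tau_i$ give $E[(V_i+\tau_{i-1})^{-1};N>i]\ge c\pi^2/\tau_i$. For $k<i\le N$ we have $r_i\le C$, and hence $Z_i\le\psi_i+C\le Cg_i$. Summing from $l\ge k$ to $j-1$ gives

$$c\pi^2\sum_{l\le i<j}q_i\le C+E[\psi_j;N>j]+Cg_j\,P(l<N\le j). \tag{4.17}$$

It remains to control the middle term. By (4.6), $\sqrt{V_+}$ has mean increment at least $c\rho^2/R$ before $N$. Hence

$$\sum_{k\le i\le j}\rho_i^2E[R_i^{-1};N>i]\le C\sqrt{\tau_j}.$$

Also $\psi_i\le C\sqrt{\tau_i}/R_i$, and $\tau_{i+1}/\tau_i$ is bounded. So there is $C'$ such that every late interval $x\le\tau_j\le C'x$ contains a time $j$ with $E[\psi_j;N>j]\le C$.

Since $q_i$ is comparable to $\log(\tau_i/\tau_{i-1})$, we can choose such times $j_1<j_2<\cdots$ with

$$C_2\le\sum_{j_l\le i<j_{l+1}}q_i\le C_3,$$

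where $C_2$ is as large as we please. For large $C_2$, (4.17) gives $P(j_l<N\le j_{l+1})\ge1/g_{j_{l+1}}$. By the monotonicity of $g_i$,

$$1\ge\sum_l\frac1{g_{j_{l+1}}}\ge\frac1{C_3}\sum_{i\ge j_2}\frac{q_i}{g_i}=\infty .$$

This contradiction shows that $\pi=0$, and Proposition 2 is proved. ∎

## V. Discussion

For bounded, nonzero, spherically symmetric features, Proposition 2 gives the following ranges, whatever the noise level allowed by (A1).

| Number of features | $\delta$ | $\rho(i)=i^{-t}$ is admissible with probability one exactly when |
|---|---|---|
| $n=2$ | $3/2$ | $1/2<t\le1$ |
| $n=3$ | $2$ | $1/2\le t\le1$ |
| $n\ge4$ | $(n+1)/2$ | $t\le1$ |

For $n\ge4$, the gains $\rho(i)=\exp(i^t)$ with $0<t<1$ have $q(i)$ of order $i^{t-1}$. They are admissible with probability one exactly when

$$t<\frac{n-3}{n+1}.$$

They are admissible in the mean for every $t<1$. A constant gain is also admissible in the mean under (A1) and (A2), contrary to the remark in [1].

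When $\delta>2$, every bounded sequence with $\sum\rho(i)=\infty$ passes the test, since $\sum\rho^2(i)\tau(i)^{-\delta/2}$ always converges. When $\delta<2$, no sequence outside (1.1) passes it. The reason is that the noise lengthens the weight vector, so that its effective gain is about $\sqrt{q(i)}$. Failure occurs when the length returns infinitely often to the size of a single step, and $\delta$ governs the chance of such a return.

Proposition 3 limits what this freedom can achieve. No gain sequence gives a mean error $O(i^{-t})$ with $t>1/2$. In comparison, minimizing the number of disagreements with the stored labels, reversed if $\hat\eta<0$, gives mean error $O(i^{-1}\log i)$ by the bound of Massart and Nédélec [11].

We have not settled irregular gains at $\delta=2$, and we do not prove an upper bound matching Proposition 3. Assumption (A2) excludes classes separated by a gap in the feature space, for which a whole cone of directions is free of error. It also excludes classes that no linear function of the features separates.
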